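\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bq}{\mathbf q}
\newcommand{\bc}{\mathbf c}
\newcommand{\bp}{\mathbf p}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\newcommand{\uMAP}{\mathbf u_{\mathrm{MAP}}}
\newcommand{\mpr}{\boldsymbol\mu_{\mathrm{pr}}}
\newcommand{\mE}{\boldsymbol\mu_{\mathrm E}}
\newcommand{\mpost}{\boldsymbol\mu_{\mathrm{post}}}
\newcommand{\Gpr}{\Gamma_{\mathrm{pr}}}
\newcommand{\GE}{\Gamma_{\mathrm E}}
\newcommand{\Gpost}{\Gamma_{\mathrm{post}}}
\newcommand{\GLap}{\Gamma_{\mathrm{Lap}}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
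\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[UQ-VAEs with an optimal number of forward evaluations]{Uncertainty quantification variational autoencoders with an optimal number of forward evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bayesian inverse problem asks for $D$ model parameters, and for their uncertainty, given $O$ noisy observations. Uncertainty Quantification Variational AutoEncoders (UQ-VAE) learn both by minimizing a loss function. Tonini, Bui-Thanh, Regazzoni, Dede' and Quarteroni gave a loss that evaluates the forward map $D+1$ times. They proved that its stationary points return the maximum a posteriori (MAP) estimate and the Laplace covariance as a step $\theta$ tends to zero, provided that these points have a nondegenerate limit and that the posterior density has a single stationary point. We first show that, for global minimizers, uniqueness of the MAP estimate is enough, and we find the sharp rates. We then introduce a loss with $r+1$ evaluations, for any $r\le D$. If the Jacobian is $M$-Lipschitz and $\sqrt rM\theta\le1/2$, each of its local minimizers is as accurate as the optimal rank-$r$ update of the prior covariance, up to $16\sqrt rM\theta$ in logarithmic scale. This bound involves neither $D$, $O$, the size of the Jacobian nor a spectral gap. Finally, we determine the exact minimax error over all nonnegative losses with a given number of forward, tangent or adjoint solves. In particular, $\min\{D,O\}+1$ evaluations are sufficient and, in the worst case, necessary. Explicit test cases show that the rates cannot be improved.
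\end{abstract}
\maketitle

\section{Introduction}
A forward map assigns observable quantities to the parameters of a model. In the Bayesian approach to its inversion, a prior distribution and a noise model turn the observations into a posterior distribution of the parameters \cite{stuart}. When the forward map is expensive, this distribution is often summarized by its mode, the maximum a posteriori (MAP) estimate, and by the Laplace covariance. The accuracy of Laplace approximations is studied in Refs.~\cite{schillings,helin}.

Uncertainty Quantification Variational AutoEncoders (UQ-VAE) are neural networks trained to return such a summary for each observation. They were introduced in Ref.~\cite{goh}. The loss of Ref.~\cite{tonini1} recovers the posterior distribution for affine maps, but contains an expected value that must be sampled for other maps. Tonini, Bui-Thanh, Regazzoni, Dede' and Quarteroni \cite{tonini2} replaced this term by $D$ finite differences with step $\theta$, where $D$ is the number of parameters. Their main result, recalled here as Theorem~\ref{thm:old}, identifies the limit of the stationary points as $\theta\to0$. It assumes that this limit exists and is nondegenerate, and that the posterior density has only one stationary point. It gives no error estimate for fixed $\theta$.

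Several other works address the cost of the covariance. The derivative-free variational method of Ref.~\cite{che} uses $2D+1$ evaluations per Gaussian component. In Ref.~\cite{schlosser}, a network learns covariance--vector products from a quadratic loss, averaged over random vectors, which contains the Hessian of the log-posterior. Low-rank updates of the prior covariance, computed by an eigensolver, are classical \cite{flath,buithanh}. Their optimality was proved by Spantini et al.\ \cite{spantini} and extended to Hilbert spaces in Ref.~\cite{carere}. Bhatia et al.\ \cite{bhatia} fit such updates by stochastic variational inference, with an orthonormal frame as variable and with sampled gradients of the log-posterior. We take the low-rank format from these works and the finite-difference construction from Ref.~\cite{tonini2}.

In this work, we improve Theorem~\ref{thm:old} in three ways.
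\begin{enumerate}
\item For the loss of Ref.~\cite{tonini2}, we prove an estimate at fixed $\theta$ that implies Theorem~\ref{thm:old}. Global minimizers converge as soon as the MAP estimate is unique, however many other modes there are. The generic rates are $\theta^2$ for the mean and $\theta$ for the covariance (Theorem~\ref{thm:same}).
\item We construct a loss with $r+1$ evaluations that selects the $r$ most informed directions by itself. We give explicit bounds for all its global, approximate and local minimizers (Theorem~\ref{thm:main}). With $O$ observations, $\min\{D,O\}+1$ evaluations recover the whole Laplace covariance (Corollary~\ref{cor:limit}).
\item We compute the smallest worst-case error of a loss with $n$ evaluations, for every $n$ (Theorem~\ref{thm:minimax}). The new loss attains it in the limit $\theta\to0$, after a scalar rescaling of the output covariance. Tangent and adjoint solves do not lower it.
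\end{enumerate}
We know of no earlier error estimate for the loss of Ref.~\cite{tonini2}, and of no earlier lower bound on the number of evaluations in a loss of this kind.

Section~\ref{sec:bip} contains the setting, the theorems and their proofs. Section~\ref{sec:tests} works out four test cases, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Bayesian inverse problems}\label{sec:bip}
We consider the model
\[
Y=\F(U)+E,\qquad U\sim\mathcal N(\mpr,\Gpr),\qquad E\sim\mathcal N(\mE,\GE),
\]
where $\F:\R^D\to\R^O$ is continuous, $U$ and $E$ are independent, and both covariances are symmetric positive definite (SPD). Given $\by\in\R^O$, the posterior density is proportional to $e^{-\Phi/2}$, with
\[
\Phi(\bu)=\norm{\by-\mE-\F(\bu)}^2_{\GE^{-1}}+\norm{\bu-\mpr}^2_{\Gpr^{-1}}.
\]
The function $\Phi$ is continuous and coercive. A MAP estimate $\uMAP$ is one of its global minimizers. Wherever the Jacobian $J(\bu)$ of $\F$ exists, we set, as in Ref.~\cite{tonini2},
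\[
\GLap(\bu)=\bigl(J(\bu)^T\GE^{-1}J(\bu)+\Gpr^{-1}\bigr)^{-1}.
\]
The aim is to recover $(\uMAP,\GLap(\uMAP))$.

Let $C_{\mathrm{pr}}$ and $C_{\mathrm E}$ be the Cholesky factors of $\Gpr$ and $\GE$. We normalize the problem by replacing $\F$ with
\[
\bu\mapsto C_{\mathrm E}^{-1}\bigl(\F(\mpr+C_{\mathrm{pr}}\bu)+\mE-\by\bigr).
\]
A mean $\bmu$, a covariance $\Gamma$ and a Cholesky factor $C$ in the new variables correspond to $\mpr+C_{\mathrm{pr}}\bmu$, $C_{\mathrm{pr}}\Gamma C_{\mathrm{pr}}^T$ and $C_{\mathrm{pr}}C$ in the original ones. \emph{We use the normalized variables unless stated otherwise.} Thus
\[
\Phi(\bu)=\norm{\bu}^2+\norm{\F(\bu)}^2,\qquad \GLap(\bu)^{-1}=H(\bu)\coloneqq I+J(\bu)^TJ(\bu).
\]

We write $\norm\cdot$ for the Euclidean and spectral norms and $\norm\cdot_F$ for the Frobenius norm. Eigenvalues $\lambda_j$ are listed in decreasing order. The singular values of $J(\bu)$ are $\sigma_1(\bu)\ge\sigma_2(\bu)\ge\dots$, with $\sigma_j=0$ for $j>\min\{D,O\}$. The local modulus of continuity of the Jacobian is
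\[
\omega(\bmu,h)=\max_{\norm{\bu-\bmu}\le h}\norm{J(\bu)-J(\bmu)}.
\]

We compare SPD matrices in the Thompson metric
\[
d(\Gamma_1,\Gamma_2)=\max_j\abs{\log\lambda_j(\Gamma_1\Gamma_2^{-1})}=\min\{t\ge0: e^{-t}\Gamma_2\preceq\Gamma_1\preceq e^t\Gamma_2\}.
\]
It controls the relative error on the variance of every linear functional of the parameters. It is unchanged by the normalization and by inversion of both matrices. We use two elementary facts. First, by the Courant--Fischer theorem,
\begin{equation}\label{eq:CF}
e^{-s}\Gamma_1\preceq\Gamma_1'\preceq e^t\Gamma_1
\quad\Longrightarrow\quad
-s\le\log\frac{\lambda_j(\Gamma_1'\Gamma_2^{-1})}{\lambda_j(\Gamma_1\Gamma_2^{-1})}\le t .
\end{equation}
Second, $t\mapsto\log(1+t^2)$ is $1$-Lipschitz. Comparing quadratic forms on unit vectors therefore gives
\begin{equation}\label{eq:logLip}
d(I+J_1^TJ_1,\,I+J_2^TJ_2)\le\norm{J_1-J_2}.
\end{equation}
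For $\delta\ge0$, a \emph{$\delta$-minimizer} of a function is a point where it exceeds its infimum by at most $\delta$.

\subsection{Loss function}
We recall the loss and the theorem of Ref.~\cite{tonini2}, and we sharpen that theorem before changing the loss. Let $C$ be lower triangular with positive diagonal and columns $\bc_k$, and let $\Gamma=CC^T$. In normalized variables, the loss and its outputs are
\begin{gather*}
L_\theta(\bmu,C)=\Phi(\bmu)+\theta^2\tr(\Gamma^{-1})+\theta^2\tr(\Gamma)+\sum_{k=1}^D\norm{\F(\bmu+\theta\bc_k)-\F(\bmu)}^2,\\
\mpost=\bmu,\qquad\Gpost=\Gamma^2.
\end{gather*}
We take $\theta>0$. Negative steps reduce to this case by the reflection $\bu\mapsto-\bu$.

\begin{thm}[{\cite[Theorem 2]{tonini2}}]\label{thm:old}
Let $\F$ be $C^1$ and let $\uMAP$ be the only stationary point of $\Phi$. If stationary points of $L_\theta$ converge, as $\theta\to0$, to a pair $(\bmu,C)$ with $C$ invertible, then $\bmu=\uMAP$ and $(CC^T)^2=\GLap(\uMAP)$.
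\end{thm}

We call $\uMAP$ \emph{regular} if $\F$ is $C^2$ and $\nabla^2\Phi(\uMAP)$ is invertible.

\begin{thm}\label{thm:same}
Let $\F$ be $C^1$.
\begin{enumerate}
\item[(a)] Let $(\bmu,C)$ be a stationary point of $L_\theta$. Set $\epsilon=\omega(\bmu,\theta\norm C)$ and $\kappa=D\epsilon(2\sigma_1(\bmu)+\epsilon)$. If $\kappa\le1/4$, then
\[
\norm C\le2,\qquad\norm{\nabla\Phi(\bmu)}\le4\theta\kappa,\qquad d(\Gpost,\GLap(\bmu))\le2\kappa.
\]
\item[(b)] $L_\theta$ has a global minimizer for every $\theta$. If $\uMAP$ is unique, then for any choice of global minimizers
\begin{equation}\label{eq:conv}
(\mpost,\Gpost)\to(\uMAP,\GLap(\uMAP))\qquad\text{as }\theta\to0.
\end{equation}
If $\uMAP$ is also regular, then
\begin{equation}\label{eq:rates}
\norm{\mpost-\uMAP}=\mathcal O(\theta^2),\qquad d(\Gpost,\GLap(\uMAP))=\mathcal O(\theta).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
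(a) Write $J=J(\bmu)$, $H=H(\bmu)$ and
\[
J_k=J(\bmu+\theta\bc_k),\qquad\bar J_k=\int_0^1J(\bmu+t\theta\bc_k)\,\mathrm dt.
\]
Both matrices are within $\epsilon$ of $J$, and $\F(\bmu+\theta\bc_k)-\F(\bmu)=\theta\bar J_k\bc_k$. For $j\ge k$, the variation $\bc_k\mapsto\bc_k+t\bc_j$ keeps $C$ lower triangular. Stationarity in this direction gives
\[
\bc_j^T(\Gamma^{-2}-H)\bc_k=\bc_j^T(J_k^T\bar J_k-J^TJ)\bc_k .
\]
The right-hand side is at most $\kappa\norm C^2/D$ in absolute value. The matrix
\[
X=C^T(\Gamma^{-2}-H)C=(C^TC)^{-1}-C^THC
\]
is symmetric, so all its entries obey this bound and $\norm X\le\kappa\norm C^2$. We test $X$ on a leading unit eigenvector of $C^TC$. Since $H\succeq I$, we get $-\kappa\norm C^2\le\norm C^{-2}-\norm C^2$, whence $\norm C^4\le4/3$. Consequently,
\[
\norm{I-\Gamma H\Gamma}=\norm{CXC^T}\le\tfrac43\kappa\le\tfrac13 .
\]
The matrices $\Gamma H\Gamma$ and $\Gpost H$ have the same eigenvalues, and $\abs{\log(1+t)}\le\frac32\abs t$ for $\abs t\le\frac13$. This proves the covariance bound. Stationarity in $\bmu$ reads
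\[
\nabla\Phi(\bmu)=-2\theta\sum_{k=1}^D(J_k-J)^T\bar J_k\bc_k,
\]
and this vector has norm at most $2\theta\kappa\norm C$.

(b) On a sublevel set of $L_\theta$, the quantities $\norm\bmu$, $\tr\Gamma$ and $\tr(\Gamma^{-1})$ are bounded. Sublevel sets are thus compact, and a minimizer $(\bmu,C)$ exists. Comparison with $(\uMAP,I)$ gives a constant $c$ such that
\[
\Phi(\bmu)-\min\Phi+\theta^2\tr\Gamma\le c\,\theta^2\qquad\text{for }\theta\le1.
\]
Hence $C$ stays bounded and, by coercivity and uniqueness, $\bmu\to\uMAP$. As $J$ is uniformly continuous on bounded sets, $\kappa\to0$, and \eqref{eq:conv} follows from (a). In the regular case $\kappa=\mathcal O(\theta)$, so $\nabla\Phi(\bmu)=\mathcal O(\theta^2)$. The invertibility of the Hessian gives the first rate. Part (a) and \eqref{eq:logLip} give the second.
\end{proof}

\emph{Remark.} Part (a) implies Theorem~\ref{thm:old}, because $\kappa\to0$ along every convergent family of stationary points. The invertibility of the limit is then a consequence and need not be assumed.

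\emph{Remark.} Uniqueness and regularity of $\uMAP$ are generic, by a standard argument. In the original variables, fix a $C^2$ map $\F$ and all the data except $\mpr$. The function $\mpr\mapsto\min\Phi-\norm{\mpr}^2_{\Gpr^{-1}}$ is finite and concave, and every minimizer $\bu$ yields the supergradient $-2\Gpr^{-1}\bu$. So $\uMAP$ is unique wherever this function is differentiable, that is, for almost every $\mpr$. The stationary points of $\Phi$ are the preimages of $\mpr$ under the map $\bu\mapsto\bu+\Gpr J(\bu)^T\GE^{-1}(\F(\bu)+\mE-\by)$, whose Jacobian is $\frac12\Gpr\nabla^2\Phi$. By Sard's theorem, they are nondegenerate for almost every $\mpr$.

Two drawbacks of $L_\theta$ remain. It needs $D+1$ evaluations even if the data inform few directions. It can also have local minimizers whose covariance diverges as $\theta\to0$, even for strictly convex $\Phi$ (Section~\ref{sec:periodic}). The following loss removes both.

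Fix $1\le r\le D$. A latent state is a triple $z=(\bmu,V,S)$, where $\bmu\in\R^D$, $V\in\R^{D\times r}$ has orthonormal columns $\bv_k$, and $S\in\R^{r\times r}$ is SPD. Let $\Delta\in\R^{O\times r}$ have columns $\theta^{-1}(\F(\bmu+\theta\bv_k)-\F(\bmu))$, and set
\[
K=I+\Delta^T\Delta,\qquad\nu=\tr(K^{1/2})\ge r.
\]
We define
\begin{gather}
L_{\theta,r}(\bmu,V,S)=\Phi(\bmu)+r\theta^2\,\frac{\tr(S^{-1})+\tr(KS)}{2\nu^2},\label{eq:loss}\\
\mpost=\bmu,\qquad\Gpost=I+V(S^2-I)V^T.\label{eq:out}
\end{gather}
The loss uses $r+1$ values of $\F$ and none of its derivatives. The outputs depend on $z$ alone, and $\Gpost$ is always SPD.

For affine $\F$, the numerator in \eqref{eq:loss} is the covariance part of $L_\theta/\theta^2$, restricted to the range of $V$. Its minimum over $S$ is $2\nu$. On its own, it would therefore drive $V$ towards the \emph{least} informed directions. Division by $\nu^2$ reverses this preference and leaves the optimal $S$ unchanged.

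\begin{thm}\label{thm:main}
Let $\F$ be continuous, $\theta>0$ and $1\le r\le D$.
\begin{enumerate}
\item[(a)] $L_{\theta,r}$ has a global minimizer, and every $\delta$-minimizer satisfies
\[
\Phi(\mpost)\le\min\Phi+\theta^2+\delta.
\]
\end{enumerate}
Now let $z=(\bmu,V,S)$ be a latent state such that $\F$ is $C^1$ near the closed ball $\mathcal B$ of center $\bmu$ and radius $\theta$. Write $\sigma_j=\sigma_j(\bmu)$.
\begin{enumerate}
\item[(b)] If $z$ is stationary, then $\norm{\nabla\Phi(\bmu)}\le\theta\,\omega(\bmu,\theta)$.
\item[(c)] Assume one of the following:
\begin{enumerate}
\item[(i)] $z$ is a $\delta$-minimizer and $\rho=\sqrt r\,\omega(\bmu,\theta)+2\theta^{-1}\sqrt{r(\sigma_1+2)^3\delta}$;
\item[(ii)] $z$ is a local minimizer, $J$ is $M$-Lipschitz on $\mathcal B$ and $\rho=\sqrt rM\theta$;
\item[(iii)] $z$ is stationary, $r=D$ and $\rho=\sqrt r\,\omega(\bmu,\theta)$.
\end{enumerate}
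If $\rho\le1/2$, then for $j=1,\dots,D$
\begin{equation}\label{eq:spectrum}
\abs*{\log\lambda_j\bigl(\Gpost\GLap(\bmu)^{-1}\bigr)-\log(1+\sigma_{r+j}^2)}\le16\rho .
\end{equation}
In particular,
\begin{equation}\label{eq:dist}
d(\Gpost,\GLap(\bmu))\le\log(1+\sigma_{r+1}^2)+16\rho .
\end{equation}
\end{enumerate}
\end{thm}

For affine maps, the choice of $V$ is governed by Ky Fan's maximum principle \cite{fan}, and the absence of spurious local optima is familiar from principal component analysis \cite{baldi}. The proof makes the underlying rotation argument stable under the nonlinearity. It never compares $V$ with the singular vectors of $J$, which is why no spectral gap is needed.

\begin{proof}
\emph{Step 1: the mean.} Expanding the Frobenius norm shows that
\begin{equation}\label{eq:split}
L_{\theta,r}=\Phi(\bmu)+\frac{r\theta^2}{\nu}+\frac{r\theta^2}{2\nu^2}\norm{S^{-1/2}-K^{1/2}S^{1/2}}_F^2 .
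\end{equation}
The last term vanishes exactly for $S=K^{-1/2}$. The second is continuous in $(\bmu,V)$ and lies in $(0,\theta^2]$. Since $\Phi$ is coercive and $V$ ranges over a compact set, (a) follows.

Define
\[
A(\bu)=\begin{bmatrix}I\\J(\bu)\end{bmatrix},\qquad G=\begin{bmatrix}V\\\Delta\end{bmatrix},\qquad W=GK^{-1/2}.
\]
Then $G^TG=K$, the columns $\bw_k$ of $W$ are orthonormal, and $W^TG=K^{1/2}$. Moreover, $\mathrm d\nu=\frac12\tr(K^{-1/2}\mathrm dK)=\tr(W^T\mathrm dG)$.

At a stationary point, the derivative of \eqref{eq:loss} in $S$ gives $S^{-2}=K$. The last term of \eqref{eq:split} then vanishes together with its gradient. Hence
\[
\nabla\Phi(\bmu)=\frac{r\theta^2}{\nu^2}\nabla_{\bmu}\nu=\frac{r\theta}{\nu^2}\sum_{k=1}^r\bigl(A(\bmu+\theta\bv_k)-A(\bmu)\bigr)^T\bw_k ,
\]
and (b) follows from $\nu\ge r$.

\emph{Step 2: reduction to a trace maximization.} From now on $\bmu$ is fixed, and $J$, $A$, $H$ are evaluated at $\bmu$. Let $\epsilon=\omega(\bmu,\theta)$ in cases (i) and (iii), and $\epsilon=M\theta$ in case (ii). In cases (ii) and (iii), put $\delta=0$. Set
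\[
\rho_0=\sqrt r\,\epsilon,\qquad\Lambda=\sigma_1+2,\qquad\beta=r\Lambda^2\delta/\theta^2,
\]
so that $\rho=\rho_0+2\sqrt{\beta\Lambda}$. Note that $\sqrt{2\beta}\le\rho/2\le1/4$. For $\norm\bv\le1$, define
\[
\be(\bv)=\begin{bmatrix}\mathbf 0\\\theta^{-1}(\F(\bmu+\theta\bv)-\F(\bmu))-J\bv\end{bmatrix}\in\R^{D+O}.
\]
Then $\be(\mathbf 0)=\mathbf 0$ and the derivative $\be'$ has norm at most $\epsilon$. In case (ii), $\be'$ is also $\epsilon$-Lipschitz.

Let $V'\in\R^{D\times r}$ and $W'\in\R^{(D+O)\times r}$ have orthonormal columns. The columns of $G(V')-AV'$ are the vectors $\be(\bv_k')$, so
\begin{equation}\label{eq:rem}
\norm{G(V')-AV'}\le\rho_0 .
\end{equation}
The number $\nu(V')$ is the sum of the singular values of $G(V')$. Since $\norm A\le\sigma_1+1$, we have $\nu(V')\le r\Lambda$. We also have
\[
\nu(V')\ge f(V',W')\coloneqq\tr\bigl(W'^TG(V')\bigr)=\tr(W'^TAV')+\sum_{k=1}^r\bw_k'^T\be(\bv_k'),
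\]
with equality at $(V,W)$.

In case (i), we compare $z$ with $(\bmu,V',K(V')^{-1/2})$ in \eqref{eq:split}. This gives $1/\nu-1/\nu(V')\le\delta/(r\theta^2)$, hence $\nu(V')\le\nu+\beta$. Therefore
\begin{equation}\label{eq:max}
f(V',W')\le f(V,W)+\beta
\end{equation}
for all $V'$ and $W'$. In case (ii), $S=K^{-1/2}$ and the comparison state tends to $z$ as $V'\to V$. So \eqref{eq:max} holds for all $V'$ near $V$ and all $W'$.

We also claim that
\begin{equation}\label{eq:S}
d(S^2,K^{-1})\le2\rho .
\end{equation}
In cases (ii) and (iii) the distance is zero. In case (i), the comparison with $V'=V$ gives $\norm{S^{-1/2}-K^{1/2}S^{1/2}}_F^2\le2\beta$, so $\norm{I-K^{1/2}S}\le\frac\rho2\norm S^{1/2}$. As $K\succeq I$,
\[
\norm S\le\norm{K^{1/2}S}\le1+\tfrac14\norm S^{1/2},
\]
and thus $\norm S^{1/2}\le5/4$. The singular values of $K^{1/2}S$ are then within $5\rho/8\le5/16$ of $1$. Their squares are the eigenvalues of $S^2K$. Since $\abs{\log(1+t)}\le\frac{16}{11}\abs t$ for $\abs t\le\frac5{16}$, we obtain \eqref{eq:S}.

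In Steps 3 and 4 we assume $r<D$, and we complete $V$ to an orthogonal matrix $[V\ V_\perp]$.

\emph{Step 3: the kept and discarded directions are nearly uncoupled.} Take unit vectors $\bq\in\R^r$ and $\bv\in\operatorname{range}V_\perp$, and set
\[
V_t=V+\bigl((\cos t-1)V\bq+\sin t\,\bv\bigr)\bq^T .
\]
This matrix sends $\bq$ to $\cos t\,V\bq+\sin t\,\bv$ and agrees with $V$ on $\bq^\perp$, so its columns $\bv_k(t)$ are orthonormal. The first two derivatives of $\bv_k(t)$ have norm $\abs{q_k}$, and $\sum_k\abs{q_k}\le\sqrt r$. With $p=(W\bq)^TA\bv$ and $0\le t\le1$, we find
\begin{align*}
f(V_t,W)-f(V,W)&\ge p\sin t-\Lambda(1-\cos t)-\rho_0t\\
&\ge(p-\rho_0)t-\Lambda t^2 .
\end{align*}
We apply \eqref{eq:max} with $t=\sqrt{\beta/\Lambda}$ if $\beta>0$, and let $t\to0$ otherwise. This gives $p\le\rho$. As $\bq$ and $\bv$ are arbitrary,
\begin{equation}\label{eq:first}
\norm{W^TAV_\perp}\le\rho .
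\end{equation}

\emph{Step 4: no discarded direction is much better than a kept one.} Let $\tau=\norm{AV_\perp}\ge1$ and $m=\lambda_r(K)^{1/2}\ge1$. We show that
\begin{equation}\label{eq:second}
\tau^2\le e^{9\rho}m^2 .
\end{equation}
Choose $\bq$ and $\bv$ as in Step 3, with $K\bq=m^2\bq$ and $\norm{A\bv}=\tau$. By \eqref{eq:first}, the vector $(I-WW^T)A\bv$ has norm at least
\[
\sqrt{\tau^2-\rho^2}\ge\tau-\rho^2\ge\tau-\rho/2>0.
\]
Let $\bw$ be its normalization, so that $\bw^TA\bv\ge\tau-\rho/2$. By \eqref{eq:rem} and $W^TG=K^{1/2}$, we have $(W\bq)^TAV\bq\le m+\rho$. Thus
\[
\gamma\coloneqq\bw^TA\bv-(W\bq)^TAV\bq\ge\tau-m-\tfrac32\rho .
\]
We now rotate both frames. Let
\[
W_t=W+\bigl((\cos t-1)W\bq+\sin t\,\bw\bigr)\bq^T,\qquad g(t)=\sum_{k=1}^r\bw_k(t)^T\be(\bv_k(t)),
\]
where $\bw_k(t)$ are the orthonormal columns of $W_t$. Their first two derivatives again have norm $\abs{q_k}$. Computing $\tr(W_t^TAV_t)$ in an orthonormal basis that contains $\bq$, we get
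\begin{equation}\label{eq:sym}
\frac{f(V_t,W_t)+f(V_{-t},W_{-t})}2-f(V,W)=\gamma\sin^2t+\frac{g(t)+g(-t)}2-g(0).
\end{equation}

In case (i), take $t=\pi/2$. The $k$-th columns of both frames move by $\sqrt2\abs{q_k}$, so $\abs{g(\pm\pi/2)-g(0)}\le2\sqrt2\rho_0$. By \eqref{eq:max} and $\beta\le2\sqrt{\beta\Lambda}$, we obtain $\gamma\le\beta+2\sqrt2\rho_0\le3\rho$.

In case (ii), the derivative
\[
g'=\sum_{k=1}^r\bigl(\dot\bw_k^T\be(\bv_k)+\bw_k^T\be'(\bv_k)\dot\bv_k\bigr)
\]
is Lipschitz in $t$, with constant at most $\epsilon\sum_k(2\abs{q_k}+3q_k^2)\le5\rho_0$. The right-hand side of \eqref{eq:sym} is then at least $\gamma\sin^2t-\frac52\rho_0t^2$. The left-hand side is nonpositive for small $t$, so $\gamma\le\frac52\rho$.

In both cases $\tau\le m+\frac92\rho\le e^{9\rho/2}m$, which is \eqref{eq:second}.

\emph{Step 5: the covariance.} Let $\tilde J=J+(\Delta-JV)V^T$ and $\tilde H=I+\tilde J^T\tilde J$. By \eqref{eq:logLip} and \eqref{eq:rem}, $d(H,\tilde H)\le\rho$. If $r=D$, then $\tilde H=VKV^T$ and $\Gpost=VS^2V^T$. In this case \eqref{eq:S} gives $d(\Gpost,H^{-1})\le3\rho$, which proves \eqref{eq:spectrum}.

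Let $r<D$, and write all matrices in the basis $[V\ V_\perp]$. The diagonal blocks of $\tilde H$ are $K$ and $T=(AV_\perp)^TAV_\perp\succeq I$. Its upper right block is
\[
\Delta^TJV_\perp=G^TAV_\perp=K^{1/2}W^TAV_\perp .
\]
By \eqref{eq:first}, $2\abs{\mathbf a^T\Delta^TJV_\perp\mathbf b}\le\rho(\mathbf a^TK\mathbf a+\mathbf b^TT\mathbf b)$ for all $\mathbf a$ and $\mathbf b$. Hence
\[
(1-\rho)\diag(K,T)\preceq\tilde H\preceq(1+\rho)\diag(K,T).
\]
Let $T_1$ be obtained from $T$ by lowering to $m^2$ every eigenvalue above $m^2$. By \eqref{eq:second}, $I\preceq T_1\preceq T\preceq e^{9\rho}T_1$. Since $1-\rho\ge e^{-2\rho}$, the matrix $H_1=\diag(K,T_1)$ satisfies
\begin{equation}\label{eq:backward}
e^{-3\rho}H_1\preceq H\preceq e^{11\rho}H_1 .
\end{equation}

Put $\hat H=\diag(K,I)$. The eigenvalues of $K$ are the $r$ largest ones of $H_1$. For $j\le D-r$ we thus have $\lambda_j(H_1\hat H^{-1})=\lambda_j(T_1)=\lambda_{r+j}(H_1)$. By \eqref{eq:CF} and \eqref{eq:backward}, the two numbers
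\[
\log\lambda_j(H\hat H^{-1})\qquad\text{and}\qquad\log\lambda_{r+j}(H)=\log(1+\sigma_{r+j}^2)
\]
lie in the interval $\log\lambda_j(T_1)+[-3\rho,11\rho]$, so they differ by at most $14\rho$. For $j>D-r$ we have $\lambda_j(H_1\hat H^{-1})=1$ and $\sigma_{r+j}=0$, and the same bound holds. Finally, $\Gpost=\diag(S^2,I)$ is within $2\rho$ of $\hat H^{-1}$ by \eqref{eq:S}. One more use of \eqref{eq:CF} gives \eqref{eq:spectrum}.
\end{proof}

\begin{cor}\label{cor:limit}
Let $\F$ be $C^1$, let $\uMAP$ be unique, and let $r\ge\rank J(\uMAP)$, for instance $r=\min\{D,O\}$. Then any choice of global minimizers of $L_{\theta,r}$ satisfies \eqref{eq:conv}. If $\uMAP$ is regular, it also satisfies \eqref{eq:rates}.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}(a), $\bmu\to\uMAP$, and so $\omega(\bmu,\theta)\to0$. Both $\sigma_{r+1}(\bmu)$ and $d(\GLap(\bmu),\GLap(\uMAP))$ are at most $\norm{J(\bmu)-J(\uMAP)}$. Hence \eqref{eq:dist}, in case (i) with $\delta=0$, gives \eqref{eq:conv}. In the regular case $\omega(\bmu,\theta)=\mathcal O(\theta)$. Theorem~\ref{thm:main}(b) then yields $\bmu-\uMAP=\mathcal O(\theta^2)$, and \eqref{eq:dist} yields the second rate.
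\end{proof}

\emph{Remark.} Consider the SPD matrices $\Gamma=I-BB^T$ with $\rank B\le r$. By Theorem 2.3 of Ref.~\cite{spantini}, the minimum of $\sum_j\log^2\lambda_j(\Gamma\GLap^{-1})$ over them is attained by the update along the $r$ leading right singular vectors of $J$. For that update, $\lambda_j(\Gamma\GLap^{-1})=1+\sigma_{r+j}^2$. Estimate \eqref{eq:spectrum} says that $\Gpost$ reproduces this optimal error, eigenvalue by eigenvalue.

\emph{Remark.} Theorem~\ref{thm:main} needs smoothness only near $\bmu$. It therefore applies to the ReLU decoders used in Ref.~\cite{tonini2}, away from their kinks. Suppose that $\F$ is continuous, that $\uMAP$ is unique and that $\F$ is affine near $\uMAP$. For small $\theta$, part (a) places $\mathcal B$ in a ball around $\uMAP$ where $\F$ is affine and $\Phi$ is strictly convex. If $r\ge\rank J(\uMAP)$, parts (b) and (c) show that global minimizers then return $(\uMAP,\GLap(\uMAP))$ exactly.

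Let $\mathrm c(\F)$ be the cost of one evaluation of $\F$. Given $C_{\mathrm{pr}}$ and $C_{\mathrm E}$, and for $r\le\min\{D,O\}$, evaluating \eqref{eq:loss} costs $\mathcal O(rD^2+r\,\mathrm c(\F)+rO^2)$, normalization included. The cost for $L_\theta$ is $\mathcal O(D^3+D\,\mathrm c(\F)+DO^2)$ \cite{tonini2}, so each term gains a factor $D/r$.

\subsection{Optimal number of forward evaluations}
We now show that no other loss does better with the same number of evaluations. This does not follow from lower bounds for matrix--vector algorithms, because an optimizer may evaluate a loss arbitrarily often. Nor does it follow from Ref.~\cite{spantini}, because we do not restrict the output to low-rank updates.

Fix $M\ge0$ and numbers $s_1\ge s_2\ge\dots\ge0$, with $s_j=0$ for $j>\min\{D,O\}$. Let $\mathcal C$ be the class of $C^1$ maps with $M$-Lipschitz Jacobian and $\sigma_j(\bu)\le s_j$ for all $\bu$ and $j$.

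A \emph{scheme with $n$ calls} consists of a nonempty set $Z$ of latent states and a deterministic rule. Given $z\in Z$ and $\F\in\mathcal C$, the rule returns a loss $L(z,\F)\in[0,\infty)$, a vector $\mpost$ and an SPD matrix $\Gpost$. It accesses $\F$ only through at most $n$ calls. The first is a forward solve $\F(\bp_1)$. Each of the others is a forward solve $\F(\bp)$, a tangent solve $J(\bp)\bv$ or an adjoint solve $J(\bp)^T\bw$. The calls may depend on $z$ and on earlier answers. The scheme may depend on $\mathcal C$, and no continuity is required. We define
\begin{gather*}
\operatorname{err}(z,\F)=\Phi(\mpost)-\min\Phi+d\bigl(\Gpost,\GLap(\mpost)\bigr),\\
\mathcal E_n=\inf_{\text{schemes}}\ \inf_{\delta>0}\ \sup\bigl\{\operatorname{err}(z,\F):\F\in\mathcal C,\ z\text{ is a $\delta$-minimizer of }L(\cdot,\F)\bigr\}.
\end{gather*}
Thus $\mathcal E_n$ is the best accuracy that a sufficiently precise minimization can guarantee over $\mathcal C$.

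\begin{thm}\label{thm:minimax}
For every $n\ge1$,
\[
\mathcal E_n=\tfrac12\log(1+s_n^2).
\]
In particular, if $s_{\min\{D,O\}}>0$, then $\mathcal E_n=0$ if and only if $n\ge\min\{D,O\}+1$. The lower bound holds already for affine maps and for the covariance error alone.
\end{thm}

The lower bound uses two inputs that the scheme cannot distinguish, as is customary in information-based complexity \cite{traub}. To keep a state nearly optimal for both inputs, we minimize the loss over the state and the forward map together.

\begin{proof}
\emph{Upper bound.} For $n=1$, take $z=\mpost$, $L=\Phi$ and $\Gpost=(1+s_1^2)^{-1/2}I$. The error is at most $\delta+\frac12\log(1+s_1^2)$.

For $n\ge2$, take $L_{\theta,r}$ with $r=\min\{n-1,D,O\}$, so that $s_{r+1}=s_n$. Let $\delta=\theta^4$. In Theorem~\ref{thm:main}(c)(i) we then have
\[
\rho\le\sqrt r\,\theta\bigl(M+2(s_1+2)^{3/2}\bigr)
\]
on all of $\mathcal C$. For small $\theta$, the logarithms of the eigenvalues of $\Gpost\GLap(\bmu)^{-1}$ lie in $[-16\rho,\log(1+s_n^2)+16\rho]$. We multiply the covariance in \eqref{eq:out} by $(1+s_n^2)^{-1/2}$. The error is then at most
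\[
\theta^2+\theta^4+\tfrac12\log(1+s_n^2)+16\rho,
\]
and we let $\theta\to0$.

\emph{Lower bound.} We may assume $n\le\min\{D,O\}$. Fix a scheme and $\delta>0$. Let $\mathcal A$ be the set of affine maps in $\mathcal C$, and let $\ell\ge0$ be the infimum of $L$ on $Z\times\mathcal A$. Choose $(z,\F_0)\in Z\times\mathcal A$ with $L(z,\F_0)\le\ell+\delta$, and let $F$ be the Jacobian of $\F_0$.

To each call made at $(z,\F_0)$ after the first, we attach a pair in $\R^D\times\R^O$:
\[
(\bp-\bp_1,\,F(\bp-\bp_1)),\qquad(\bv,\,F\bv),\qquad(F^T\bw,\,\bw),
\]
for a forward, tangent and adjoint solve, respectively. Let $\mathcal V$ and $\mathcal W$ be the spans of the first and second components, with orthogonal projectors $\Pi_{\mathcal V}$ and $\Pi_{\mathcal W}$. Both spaces have dimension at most $n-1$. So there are unit vectors $\mathbf a\perp\mathcal V$ and $\mathbf b\perp\mathcal W$. Define
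\[
F_1=\Pi_{\mathcal W}F\Pi_{\mathcal V},\qquad F_2=F_1+s_n\mathbf b\mathbf a^T,\qquad\F_i(\bu)=\F_0(\bp_1)+F_i(\bu-\bp_1).
\]
The matrix $F_1$ has rank at most $n-1$, and its singular values do not exceed those of $F$. Since $F_1\mathbf a=\mathbf 0$ and $F_1^T\mathbf b=\mathbf 0$, the singular values of $F_2$ are the first $n-1$ of $F_1$, the number $s_n$, and zeros. This list is bounded entrywise by $(s_j)$, and so is its decreasing rearrangement. Hence $\F_1,\F_2\in\mathcal A$.

By construction, $\F_1$ and $\F_2$ answer each of the calls above as $\F_0$ does. By induction on the calls, the rule returns the same loss and the same $\Gpost$ at $z$ for all three maps. Therefore
\[
L(z,\F_i)\le\ell+\delta\le\inf_ZL(\cdot,\F_i)+\delta,\qquad i=1,2,
\]
and $z$ is a $\delta$-minimizer for both. The two Laplace precisions are $I+F_1^TF_1$ and $I+F_1^TF_1+s_n^2\mathbf a\mathbf a^T$. They are at distance $\log(1+s_n^2)$. By the triangle inequality, $\Gpost$ is at distance at least $\frac12\log(1+s_n^2)$ from one of the two covariances.
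\end{proof}

\emph{Remark.} If the infimum $\ell$ is attained, the proof works with $\delta=0$, and the lower bound holds for exact global minimizers. This covers every loss with compact sublevel sets in $Z\times\mathcal A$, such as $L_\theta$ and $L_{\theta,r}$.

\emph{Remark.} For affine maps, $\GLap$ is the true posterior covariance. The lower bound thus applies equally to losses that aim at the true posterior moments.

\subsection{Uncertainty quantification variational autoencoders}
In a UQ-VAE, an encoder maps $\by$ to the latent state, and $\F$, or a fixed surrogate of it, acts as decoder. Corollary 3 of Ref.~\cite{tonini2} treats affine maps and single-layer linear encoders. Theorem~\ref{thm:main} gives a result for nonlinear maps and deep encoders.

Let the encoder be $\varphi(\by)=W_{\mathrm{out}}\mathbf h(\by)+\mathbf b_{\mathrm{out}}$, where $\mathbf h$ is the last hidden layer of any network. We split its output into three parts: the vector $\bmu$, a matrix $B\in\R^{D\times r}$, and the Cholesky factor of $S$, with its diagonal in logarithmic scale. If $B$ has rank $r$, its thin QR factorization $B=VR$, with positive diagonal in $R$, defines $V$. The training loss is the average of $L_{\theta,r}$ over observations $\by^{(1)},\dots,\by^{(N)}$. We write $\Phi^{(i)}$ for the function $\Phi$ of the $i$-th observation. The normalized Jacobian does not depend on $i$.

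\begin{cor}\label{cor:nn}
Let $J$ be $M$-Lipschitz and $\sqrt rM\theta\le1/2$. Consider a local minimizer of the training loss at which all the matrices $B^{(i)}$ have rank $r$ and the vectors $(\mathbf h(\by^{(i)}),1)$ are linearly independent. Then, for every $i$,
\begin{gather*}
\norm{\nabla\Phi^{(i)}(\mpost^{(i)})}\le M\theta^2,\\
d\bigl(\Gpost^{(i)},\GLap(\mpost^{(i)})\bigr)\le\log\bigl(1+\sigma_{r+1}(\mpost^{(i)})^2\bigr)+16\sqrt rM\theta .
\end{gather*}
\end{cor}

\begin{proof}
We use a standard argument for wide layers; see, e.g., Ref.~\cite{nguyen}. Any state $(\bmu',V',S')$ near the $i$-th latent state comes from a nearby encoder output, with $B'=V'R^{(i)}$. By linear independence, a small change of $(W_{\mathrm{out}},\mathbf b_{\mathrm{out}})$ produces that output at $\by^{(i)}$ and leaves the other outputs fixed. Each latent state is thus a local minimizer of its own loss, and Theorem~\ref{thm:main}(b) and (c)(ii) apply.
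\end{proof}

\emph{Remark.} Linear independence requires at least $N-1$ neurons in the last hidden layer. For narrower encoders, or for unseen observations, Theorem~\ref{thm:main}(a) and (c)(i) bound the errors in terms of the excess loss $\delta$.

\section{Test cases}\label{sec:tests}
All the computations of this section are analytical. Section~\ref{sec:poisson} counts the savings on a benchmark, Sections~\ref{sec:exp} and \ref{sec:quad} show that the rates are sharp, and Section~\ref{sec:periodic} compares the local minimizers of the two losses.

\subsection{Poisson equation}\label{sec:poisson}
The Poisson benchmark of Ref.~\cite{tonini2} has $D=289$ parameters and $O=20$ observations. With $r=20$, the truncation term in \eqref{eq:dist} is zero. The loss $L_{\theta,20}$ evaluates the decoder $21$ times instead of $290$. The encoder has $D+Dr+r(r+1)/2=6279$ outputs instead of $42194$. By Theorem~\ref{thm:minimax}, $20$ calls do not suffice for general maps of these dimensions.

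\subsection{Exponential forward map}\label{sec:exp}
Let $D=O=1$ and $\F(u)=e^u$. Then $\Phi''>0$, so the MAP estimate is unique and regular. The stationarity equations of $L_\theta$ are
\[
\Phi'(\mu)=-2e^{2\mu}(e^{\theta C}-1)^2,\qquad C^{-4}=1+e^{2\mu}e^{\theta C}\,\frac{e^{\theta C}-1}{\theta C}.
\]
Along global minimizers, $C$ has a positive limit by Theorem~\ref{thm:same}. The first equation shows that $\mu-u_{\mathrm{MAP}}$ has exact order $\theta^2$. The second gives
\[
\Gpost^{-1}=\GLap(u_{\mathrm{MAP}})^{-1}+\tfrac32e^{2u_{\mathrm{MAP}}}C\theta+\mathcal O(\theta^2).
\]
Both rates in Theorem~\ref{thm:same}(b) are therefore sharp.

\subsection{Quadratic forward map}\label{sec:quad}
Let the first component of $\F$ be $u_1+\frac M2\norm\bu^2$, with $M>0$, and let the others vanish. Then $J$ is $M$-Lipschitz, $\sigma_2=0$ everywhere, and $\uMAP=\mathbf 0$ is unique. Identifying $J(\bmu)$ and $\Delta$ with their first rows, we have
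\[
\Delta=J(\bmu)V+\tfrac12M\theta\,\mathbf 1_r^T,\qquad\nu=r-1+\sqrt{1+\norm\Delta^2},
\]
where $\mathbf 1_r$ is the vector of ones. At a global minimizer of $L_{\theta,r}$, the frame $V$ maximizes $\nu$. Hence $\norm\Delta=\sigma_1(\bmu)+\frac12\sqrt rM\theta$, a value attained when $V\mathbf 1_r$ points along $J(\bmu)^T$. As $\theta\to0$, we have $\sigma_1(\bmu)\to1$. Comparing the smallest eigenvalues of the two covariances gives
\[
d(\Gpost,\GLap(\bmu))\ge\log\frac{1+\norm\Delta^2}{1+\sigma_1(\bmu)^2}=\bigl(\tfrac12+o(1)\bigr)\sqrt rM\theta .
\]
The term $\sqrt rM\theta$ in Theorem~\ref{thm:main} is thus sharp up to an absolute constant.

\subsection{Periodic forward map}\label{sec:periodic}
Let $D=1$, $O=2$ and $\F(u)=3(\cos u,\sin u)$. Then $\Phi(u)=u^2+9$ has a single stationary point, and $\GLap=1/10$. We have
\[
L_\theta(\mu,C)=\mu^2+9+\chi(\theta C),\qquad\chi(h)=\theta^4h^{-2}+h^2+18(1-\cos h).
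\]
For $\theta\le1$, $\chi(2\pi)<40$, while $\chi(\pi)$ and $\chi(3\pi)$ exceed $45$. So $L_\theta$ has a local minimizer with $\pi<\theta C<3\pi$, and its output $\Gpost>(\pi/\theta)^4$ diverges. The conclusion of Theorem~\ref{thm:old} therefore fails for general local minimizers of $L_\theta$.

For $L_{\theta,1}$, the number $K=1+18(1-\cos\theta)/\theta^2$ does not depend on the latent state. Every stationary point has $\mu=0$ and $\Gpost=K^{-1}\to1/10$.

\section{Conclusions}\label{sec:concl}
For global minimizers, the limit theorem of Ref.~\cite{tonini2} holds whenever the MAP estimate is unique, with sharp rates in the regular case. The same conclusion can be reached with $\min\{D,O\}+1$ evaluations of the forward map, and with no fewer in the worst case. With a smaller budget, the new loss matches the optimal low-rank update up to an explicit error, at every local minimizer.

The results have some limits. As in Ref.~\cite{tonini2}, the upper bounds concern the MAP estimate and the Laplace covariance, which may differ from the true posterior moments. A local minimizer may lie near a secondary stationary point of $\Phi$, and then it describes the covariance at that point. For $r<D$, saddle points are not covered. Theorem~\ref{thm:minimax} counts the calls in the loss that is minimized, and a stochastic estimate of that loss may use fewer. Finally, we have not trained networks with the new loss, so its effect on the number of training iterations remains to be measured.

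\end{document}
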